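\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem*{AIone}{Assumption I1}
\newtheorem*{AItwo}{Assumption I2}
\newtheorem*{AIthree}{Assumption I3}
\newtheorem*{AIfour}{Assumption I4}
\newtheorem*{AIfourp}{Assumption I4'}
\newtheorem*{AX}{Assumption X}
\newtheorem*{AC}{Assumption C}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Identification of Time-Varying Monotone Dynamic Panel Data Models with Conditionally I.I.D.\ Shocks and No Unit Root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study panel data models in which a vector of outcomes is an unknown, nonseparable, time-varying function of $p$ lags and a vector of shocks.
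The function is smooth and recursively monotone in the shocks, and the outcomes have positive continuous conditional densities.
The shocks are i.i.d.\ given an individual effect, whose dimension and relation to the initial condition are unrestricted.
We show that $7p+4$ periods after the initial condition identify the structural function, up to a relabeling of the shocks, within the class of functions that satisfy a no-unit-root condition.
This condition has to hold at only one point per period, and no completeness or instrument relevance condition is imposed.
For time-invariant, twice continuously differentiable models with one outcome and one lag, the exception is exact: the class obtained by deleting the transformed random walks is identified from eleven periods, and none of them can be added back.
Under further conditions, we also treat predetermined and strictly exogenous regressors, consistent estimation, and shorter panels.
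\end{abstract}

\section{Introduction}

The subject of this paper is the dynamic nonseparable panel data model
\begin{equation}
Y_{it}=g_t(Y_{i,t-1},\dots,Y_{i,t-p},U_{it}),\qquad i=1,\dots,n,\quad t=1,\dots,T, \label{model}
\end{equation}
where the outcome $Y_{it}$ and the unobserved shock $U_{it}$ take values in $\R^d$.
We observe $Y_{i,1-p},\dots,Y_{iT}$, and $T$ is fixed.
The shocks are independent and identically distributed over time given an individual effect $\alpha_i$.
Each individual may have her own shock distribution, so $\alpha_i$ may be infinite-dimensional.
Two special cases are
\begin{eqnarray}
Y_{it}&=&\gamma_t+A_1Y_{i,t-1}+\dots+A_pY_{i,t-p}+\alpha_i+\epsilon_{it}, \label{var}\\
\phi_t(Y_{it})&=&m_t(Y_{i,t-1})+\alpha_{i1}+\alpha_{i2}\epsilon_{it}. \label{transf}
\end{eqnarray}
The first is the linear panel vector autoregression.
The second is a transformation model with individual means and volatilities.
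Model (\ref{model}) also lets persistence depend on the size of the shock, a feature of earnings emphasized by Arellano, Blundell, and Bonhomme (2017).

Our starting point is Ishihara (2017).
He identifies $Y_{it}=g_t(X_{it},U_{it})$ when $g_t$ is increasing in a scalar shock and changes freely with $t$, and he leaves the individual effect unrestricted.
His argument needs the shocks to have the same distribution in all periods given the whole path of regressors.
This fails when a regressor is a lagged outcome, because the path then reveals the earlier shocks.
We ask whether the same freedom in the time effects and in the individual effect is possible in a dynamic model.
This is the problem of separating state dependence from heterogeneity (Heckman, 1981) when neither has a known functional form.

We show that it is possible once unit roots are excluded.
Suppose that $g_t$ is smooth and recursively monotone in the shocks, and that the outcomes have positive continuous conditional densities.
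We define a nonlinear analogue of the matrix $I-A_1-\dots-A_p$ and consider the structural functions for which it is nonsingular at one point in each period.
Theorem 1 shows that this class is identified, up to a relabeling of the shocks, when $T\geq 7p+4$.
Apart from the density condition, nothing is asked of the distribution of the individual effect.
The number of periods depends neither on its dimension nor on $d$.

Some exclusion of unit roots is unavoidable.
For time-invariant $C^2$ models with $d=p=1$, Theorem 2 shows that it suffices to delete the functions of the form $\phi(Y_t)=\phi(Y_{t-1})+\lambda(U_t)$.
It also shows that each of these functions, with a suitable individual effect, is observationally equivalent to one of the remaining functions in panels of every length.

The linear model has been understood since Anderson and Hsiao (1981), Holtz-Eakin, Newey, and Rosen (1988), and Arellano and Bond (1991).
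Blundell and Bond (1998) show how lagged instruments weaken near a unit root.
Su and Lu (2013) allow a nonparametric regression function but keep the individual effect and the error additive.
Botosaru, Muris, and Sokullu (2021) use instruments in time-varying transformation models with a linear index.
Bonhomme, Dano, and Graham (2025) characterize the moment conditions that are robust to heterogeneity and feedback when the outcome density is parametric.
Bonhomme (2025) surveys the area.

The closest point identification results for nonseparable dynamic models restrict the heterogeneity.
Kasahara and Shimotsu (2009) assume finitely many types and rank conditions.
Hu and Shum (2012), Sasaki (2015), and Arellano and Bonhomme (2016) assume that certain integral operators linking the latent variable to the outcomes are injective.
Such completeness conditions limit how rich the individual effect can be.
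With unrestricted heterogeneity, the literature has mainly obtained bounds; see Chernozhukov et al.\ (2013) and Gao and Wang (2024).
To our knowledge, Theorem 1 is the first point identification result for a nonparametric, nonseparable, time-varying dynamic model that needs neither completeness nor a bound on the dimension of the individual effect.

Our model does not nest the models identified through completeness.
They need fewer periods and let the individual effect enter the transition law more freely.
In (\ref{model}) it acts only through the distribution of the shocks, which rules out individual autoregressive coefficients.

Our approach uses the exchangeability of the shocks.
Honor\'e (1993) and Khan, Ponomareva, and Tamer (2019) exploit this symmetry in dynamic censored and binary models, and the comparison of reordered histories appears in Chamberlain (1985).
We also use the positive semidefiniteness of mixtures of i.i.d.\ laws, a standard tool for grouped samples (see, for example, Vandermeulen and Scott, 2019).
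The new step is to use the dynamics to build two histories that end in the same state and that turn an orthogonality condition into the expectation of a square.

Section 2 states the identification results and adds regressors.
Section 3 gives a minimum distance estimator.
Section 4 reduces the number of periods under stronger assumptions, and Section 5 concludes.
Appendix 1 contains the proofs and Appendix 2 the lemmas that they use.

\section{Identification}

We omit the index $i$.
Let $p\geq1$, and call $S_t\equiv(Y_t,\dots,Y_{t-p+1})\in\R^{dp}$ the state, so that $Y_t=g_t(S_{t-1},U_t)$.
The initial condition $S_0$ may have any distribution and may be degenerate.
Superscripts denote coordinates, and $D$ denotes a derivative.

Let $\M$ be the set of $C^1$ maps $\psi:\R^d\to\R^d$ such that each $\psi^j$ depends only on $(u^1,\dots,u^j)$, has a strictly positive derivative in $u^j$, and ranges over $\R$ as $u^j$ does.
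We call these maps recursively monotone.
They form a group under composition.
When $d=1$, they are the increasing $C^1$ diffeomorphisms of $\R$.

\begin{AIone}
For all $t$, $g_t$ is $C^1$ on $\R^{dp}\times\R^d$, and $g_t(s,\cdot)\in\M$ for all $s$.
\end{AIone}

We write $h_t(s,\cdot)$ for the inverse of $g_t(s,\cdot)$, so that $U_t=h_t(S_{t-1},Y_t)$.
The function $h_t$ is $C^1$ by the implicit function theorem.

\begin{AItwo}
For almost every $s_0$ and all $t$, the distribution of $Y_t$ given $(S_0,Y_1,\dots,Y_{t-1})$ has a probability density $q_t(y_t|s_0,y_1,\dots,y_{t-1})$ that is strictly positive and continuous in $(y_1,\dots,y_t)\in\R^{dt}$.
\end{AItwo}

\begin{AIthree}
There is a random element $\alpha$ such that $U_1,\dots,U_T$ are independent and identically distributed given $(\alpha,S_0)$.
\end{AIthree}

For example, Assumption I3 holds if $U_t=U(\alpha,\epsilon_t)$, where the $\epsilon_t$ are i.i.d.\ and independent of $(\alpha,S_0)$.
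The function $U$, the dimensions of its arguments, and the joint distribution of $(\alpha,S_0)$ are arbitrary.
No moments need exist.

To define a unit root, regard the shocks as functions of the outcome path.
The outcome $y_t$ enters the shocks of periods $t,\dots,t+p$.
Define the $d\times d$ matrix
\begin{equation}
\Pi_t(s,a)\equiv D_{y_t}\sum_{j=0}^{p}h_{t+j}(s_{t+j-1},y_{t+j}). \label{Pi}
\end{equation}
The derivative holds all other outcomes fixed.
It is evaluated on the path that starts from $s_{t-1}=s$ and receives the same shock $a$ in periods $t,\dots,t+p$.

\begin{AIfour}
For each $t\leq T-p$, there is a point $(s,a)$ at which $\Pi_t(s,a)$ is nonsingular.
\end{AIfour}

Assumption I4 concerns the structural function alone.
It permits explosive dynamics, and it permits exact unit root behavior outside a small region.

\begin{Example}[linear autoregression]
In model (\ref{var}), $\Pi_t=I-A_1-\dots-A_p$.
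Assumption I4 holds if and only if one is not a root of the autoregressive polynomial.
\end{Example}

\begin{Example}[transformation model]
In model (\ref{transf}), let $\phi_t\in\M$ and let $m_t$ be $C^1$.
Then $\Pi_t=\phi_t'(y_t)-m_{t+1}'(y_t)$, and $y_t$ ranges over $\R$ as $a$ does.
Hence Assumption I4 fails in period $t$ only if $m_{t+1}-\phi_t$ is constant.
\end{Example}

When $d=p=1$, a weaker condition suffices.
Define
$$
K_t(y,u,v)\equiv g_{t+1}(g_t(y,u),v)-g_{t+1}(g_t(y,v),u),
$$
which measures how much the order of two shocks matters.

\begin{AIfourp}
$d=p=1$, and for each $t\leq T-1$ there is a point $(s,a)$ such that $K_t$ does not vanish identically on any neighborhood of $(s,a,a)$.
\end{AIfourp}

Let $\tilde g=(\tilde g_1,\dots,\tilde g_T)$ be another structural function that satisfies Assumption I1, with the same $d$ and $p$.
Objects derived from it carry a tilde.
Its residuals are $\tilde U_t\equiv\tilde h_t(S_{t-1},Y_t)$.
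We say that $\tilde g$ is \emph{equivalent} to $g$ if there is one map $\psi\in\M$ such that
\begin{equation}
g_t(s,u)=\tilde g_t(s,\psi(u))\quad\text{for all $t$, all $u$, and all $s$ in the support of $S_{t-1}$.} \label{equiv}
\end{equation}
For $t>p$, this support is $\R^{dp}$.
The normalization $g_T(0,u)=\tilde g_T(0,u)=u$ forces $\psi$ to be the identity.

\begin{Theorem}
Suppose that Assumptions I1--I4 hold and $T\geq7p+4$.
Let $\tilde g$ satisfy Assumptions I1 and I4.
Then $\tilde U_1,\dots,\tilde U_T$ are exchangeable given $S_0$ if and only if $\tilde g$ is equivalent to $g$.
When $d=p=1$, Assumption I4 can be replaced by Assumption I4' for either or both functions.
\end{Theorem}

If $\tilde g$ generates the observed distribution from conditionally i.i.d.\ shocks of its own, then its residuals are exchangeable given $S_0$.
Theorem 1 therefore identifies $g$, up to equivalence, among all functions that satisfy Assumptions I1 and I4.
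The potential outcome $g_t(s,U_t)=g_t(s,h_t(S_{t-1},Y_t))$ is unaffected by $\psi$.
Hence the effect of moving the state to any $s$ in its support is identified for each individual, and so is the distribution of these effects.

To see the idea of the proof, fix $S_0$ and suppose for the moment that a list of shocks $z$ has a likelihood $\ell_\alpha(z)$ given $\alpha$.
Reordering a block of residuals of $\tilde g$, starting from a state $s$, changes the true shocks in that block from some list $z$ to some list $z'$.
If the residuals are exchangeable, there is a Jacobian factor $\kappa$ such that
\begin{equation}
E\big[\ell_\alpha(H)\{\ell_\alpha(z)-\kappa\ell_\alpha(z')\}\big]=0 \label{idea}
\end{equation}
for every earlier history of shocks $H$ that leads to $s$.
A completeness assumption would now be used to conclude that the term in braces is zero.

Instead, we find two particular histories that lead to $s$.
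One consists of $z$ and a list $c$.
The other consists of $z'$ and the same list $c$ in a different order.
Without a unit root the order of shocks matters, so the reordering can offset a small difference between $z$ and $z'$.
The likelihood ignores the order.
Combining the two instances of (\ref{idea}) thus gives
$$
E\big[\ell_\alpha(c)\{\ell_\alpha(z)-\kappa\ell_\alpha(z')\}^2\big]=0.
$$
The two blocks then give the same forecast of the next shock, although they end in different states.
This isolates the effect of the state.

We next describe the excluded functions in the scalar time-invariant model.
Let $d=p=1$ and $g_t=g$ for all $t$.
We call $g$ a \emph{transformed random walk} if
$$
\phi(g(y,u))=\phi(y)+\lambda(u)
$$
for some $C^2$ maps $\phi,\lambda\in\M$.
Let $\mathcal G$ be the set of time-invariant $C^2$ functions that satisfy Assumption I1 and are not transformed random walks.

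\begin{Theorem}
Let $d=p=1$.
\begin{enumerate}
\item[(i)] Suppose that $g,\tilde g\in\mathcal G$, Assumptions I2 and I3 hold, and $T\geq11$.
Then the residuals of $\tilde g$ are exchangeable given $Y_0$ if and only if $\tilde g$ is equivalent to $g$.
\item[(ii)] Let $g$ be a transformed random walk, and fix any $T\geq2$ and any distribution of $Y_0$.
There is a distribution of $(\alpha,U_1,\dots,U_T)$ given $Y_0$, satisfying Assumptions I2 and I3, such that the distribution of $(Y_0,\dots,Y_T)$ is also generated by some $\tilde g\in\mathcal G$ with i.i.d.\ shocks independent of $Y_0$.
This $\tilde g$ is not equivalent to $g$.
\end{enumerate}
\end{Theorem}

Thus $\mathcal G$ is a maximal identified class of time-invariant $C^2$ functions satisfying Assumption I1.
Part (ii) rests on the known fact that a Gaussian walk with a suitably drawn drift of $\pm1$ is a time-homogeneous Markov chain.
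It is a Doob transform, whose continuous-time version is studied by Benjamini and Lee (1997).

We now add regressors.
Under Assumption I1, the model can be written equation by equation as
\begin{equation}
Y_t^j=b_t^j(S_{t-1},Y_t^1,\dots,Y_t^{j-1},U_t^j),\qquad j=1,\dots,d, \label{recursive}
\end{equation}
where $b_t^j$ is the inverse of $h_t^j$ in its last argument.
Suppose that the coordinates of $U_t$ are independent given $(\alpha,S_0)$.
Then $Y_t^1,\dots,Y_t^{d-1}$ are continuous predetermined regressors in the last equation.
They respond to past outcomes through unknown time-varying functions, and they depend on $\alpha$.

\begin{Corollary}
Suppose that $T\geq7p+4$ and that two structures satisfy Assumptions I1--I4 and generate the same distribution of $(S_0,Y_1,\dots,Y_T)$.
Suppose that, in each structure, the coordinates of the shock are independent given $S_0$ and the individual effect.
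Then (\ref{equiv}) holds with $\psi^j$ depending only on $u^j$.
Hence each $b_t^j$ in (\ref{recursive}) is identified up to a time-invariant increasing relabeling of its own shock.
\end{Corollary}

Strictly exogenous regressors need no equation of their own and may be discrete.
Consider $Y_t=g_t(S_{t-1},X_t,U_t)$.
Let $\mathbf X\equiv(X_1,\dots,X_T)$, and let $\mathcal X_t$ be the support of $X_t$.
For distinct periods $t,t'>p$, we link $(t,x)$ and $(t',x')$ when $(x,x')$ is in the support of $(X_t,X_{t'})$.

\begin{AX}
(i) Each $g_t$ is jointly continuous, $g_t(\cdot,x,\cdot)$ satisfies Assumption I1 for all $x\in\mathcal X_t$, and Assumption I4 holds along almost every path of $\mathbf X$.
(ii) Assumptions I2 and I3 hold conditional on almost every value of $\mathbf X$.
(iii) For some $\bar x\in\mathcal X_T$, the points $x$ such that a finite chain of links joins $(T,x)$ to $(T,\bar x)$ are dense in $\mathcal X_T$.
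\end{AX}

Part (iii) is the chain condition of Ishihara (2017), applied to the periods after $p$.
It does not call for individuals whose regressors stay constant.
It holds, for example, when nobody is treated before period $T$ and some individuals are treated in period $T$.

\begin{Corollary}
Suppose that Assumption X holds and $T\geq7p+4$.
Let $\tilde g$ satisfy Assumption X(i) and have residuals that are exchangeable given $(S_0,\mathbf X)$.
Then there is $\psi\in\M$ such that $g_t(s,x,u)=\tilde g_t(s,x,\psi(u))$ for all $t$, all $u$, and all $(s,x)$ in the support of $(S_{t-1},X_t)$.
\end{Corollary}

\section{Estimation}

Theorem 1 requires only exchangeability of the residuals of $\tilde g$.
We can therefore estimate $g$ without estimating the distribution of $\alpha$.
As in Brown and Wegkamp (2002) and Ishihara (2017), we minimize a distance between distributions of residuals.
We return to model (\ref{model}) and index the structural function by $\theta\in\Theta$, where $\Theta$ may be infinite-dimensional.

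\begin{AC}
(i) The observations are i.i.d.\ across individuals and are generated by $\theta_0\in\Theta$.
(ii) $\Theta$ is a compact metric space, and $h_t(s,y;\theta)$ is continuous in $\theta$ for all $t$, $s$, and $y$.
(iii) Every $g(\cdot;\theta)$ satisfies Assumptions I1 and I4, and it is equivalent to $g(\cdot;\theta_0)$ only if $\theta=\theta_0$.
\end{AC}

Let $\mathbf U_\theta\in\R^{dT}$ stack the residuals $h_t(S_{t-1},Y_t;\theta)$, and let $\tau_t$ interchange those of periods $t$ and $t+1$.
For $v=(v_s,v_u)\in\R^{dp}\times\R^{dT}$, define
$$
\Delta_{t,\theta}(v)\equiv E\Big[e^{\mathrm iv_s'S_0}\big(e^{\mathrm iv_u'\mathbf U_\theta}-e^{\mathrm iv_u'\tau_t\mathbf U_\theta}\big)\Big],\qquad
Q(\theta)\equiv\sum_{t=1}^{T-1}\int|\Delta_{t,\theta}(v)|^2d\mu(v),
$$
where $\mu$ is the standard normal distribution.
Let $\hat\Delta_{t,\theta}$ and $\hat Q_n$ be the sample analogues, and let $\hat\theta_n$ be a measurable minimizer of $\hat Q_n$.

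\begin{Theorem}
Suppose that Assumptions I2, I3, and C hold and $T\geq7p+4$.
Then $\hat\theta_n\to\theta_0$ almost surely.
\end{Theorem}

\section{Shorter Panels}

Stronger assumptions reduce the number of periods.
For a finite list of shocks $c$, let $G_t(s,c)$ be the state reached from $S_t=s$ when the shocks of periods $t+1,t+2,\dots$ are the entries of $c$.
Let $\mathbf a$ be the list that repeats $a\in\R^d$ exactly $p+1$ times.

\begin{Theorem}
Suppose that Assumptions I1--I3 hold and $T\geq4p+3$.
Let $\tilde g$ satisfy Assumption I1 and have residuals that are exchangeable given $S_0$.
Suppose that $\Pi_t(s,a)$ and $\tilde\Pi_t(s,a)$ are nonsingular for all $t$, $s$, and $a$, and that the states $\tilde G_{T-p-2}(s,\mathbf a)$ form a dense subset of $\R^{dp}$ as $(s,a)$ varies.
Then $\tilde g$ is equivalent to $g$.
\end{Theorem}

When $d=p=1$, the last condition holds if $\tilde g_{T-1}$ is nondecreasing in the lagged outcome.

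Three periods suffice if the initial condition shifts the future in a monotone way.
Let $q(y_2,y_3|y_0,y_1)\equiv q_2(y_2|y_0,y_1)q_3(y_3|y_0,y_1,y_2)$.

\begin{Theorem}
Let $d=p=1$ and $T=3$, and suppose that Assumptions I1--I3 hold.
Suppose that, with positive probability over two independent draws $y_0,y_0'$ of $Y_0$, there is a value $y_1$ such that
$$
L(y_2,y_3)\equiv q(y_2,y_3|y_0',y_1)/q(y_2,y_3|y_0,y_1)
$$
is strictly increasing in $y_3$ for every $y_2$.
Then every $\tilde g$ that satisfies Assumption I1 and has residuals exchangeable given $Y_0$ is equivalent to $g$.
\end{Theorem}

The condition on $L$ involves only the observed distribution.
In the linear model with jointly normal variables, it holds when $E[\alpha|Y_0,Y_1]$ depends on $Y_0$.
It is thus a relevance condition of the kind that Theorem 1 avoids.

\begin{Example}[two periods]
Theorem 1 is false for $T=2$.
Let $Y_0,Y_1,Y_2$ be independent standard normal variables, and let $U_t=Y_t$.
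For $0<\rho<1$, put $\tilde U_1=Y_1$ and $\tilde U_2=\rho Y_1+\sqrt{1-\rho^2}\,Y_2$.
These residuals are standard normal with correlation $\rho$, so their distribution is a mixture of i.i.d.\ laws.
We have $\Pi_1=1$ and $\tilde\Pi_1=1+\rho$, but the two structural functions are not equivalent.
\end{Example}

\section{Conclusion}

For smooth, recursively monotone models with conditionally i.i.d.\ shocks and positive continuous densities, a fixed number of periods separates state dependence from heterogeneity once unit roots are excluded.
The structural function may change freely over time, and the individual effect may be infinite-dimensional.
In the scalar first-order time-invariant $C^2$ model, it suffices to exclude the transformed random walks, and none of them can be added back.
We have not determined the smallest $T$ for which Theorem 1 holds.
Nor do we give rates of convergence, which we expect to deteriorate near a unit root.

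\section*{Appendix 1: Proofs}

For a structural function $\tilde g$, define
$$
\psi_t(s,u)\equiv\tilde h_t(s,g_t(s,u)).
$$
Then $\psi_t$ is $C^1$, $\psi_t(s,\cdot)\in\M$, and $\tilde U_t=\psi_t(S_{t-1},U_t)$.

Given $S_0=s_0$, outcome paths correspond one to one to lists of shocks.
The density of $(U_1,\dots,U_t)$ is
$$
f_t(u_1,\dots,u_t)\equiv\prod_{j=1}^tq_j(y_j|s_0,y_1,\dots,y_{j-1})\det D_ug_j(s_{j-1},u_j),
$$
where $y_j$ and $s_j$ are generated by these shocks.
Define the density $\tilde f_t$ of the residuals in the same way.
By Assumptions I1 and I2, $f_t$ is positive and continuous, and $\int f_t\,du_t=f_{t-1}$ at every point.
The same is true of $\tilde f_t$.
Along each outcome path,
\begin{equation}
f_t(u_1,\dots,u_t)=\tilde f_t(\tilde u_1,\dots,\tilde u_t)\prod_{j=1}^t\det D_u\psi_j(s_{j-1},u_j). \label{change}
\end{equation}

Suppose that the residuals are exchangeable given $S_0$.
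Call $s_0$ \emph{regular} if Assumption I2 holds at $s_0$, the law of the shocks given $s_0$ is a mixture of i.i.d.\ laws, and the law of the residuals given $s_0$ is exchangeable.
Almost every $s_0$ is regular.
At a regular $s_0$, continuity makes $f_t$ and $\tilde f_t$ symmetric at every point.

\begin{proof}[Proof of Theorem 1]
If $\tilde g$ is equivalent to $g$, then $\tilde U_t=\psi(U_t)$, and the residuals are exchangeable.
For the converse, fix a regular $s_0$ and put
$$
m\equiv2p+1,\qquad k\equiv T-m-1\geq5p+2.
$$
A \emph{history} is a list $H$ of true shocks for periods $1,\dots,k$.
It \emph{leads to} $s$ if $G_0(s_0,H)=s$.
The \emph{block} consists of the $m$ periods $k+1,\dots,T-1$.
Steps 1--3 prove the following claim.

\medskip\noindent
\emph{Claim.}
Let $\pi$ be a permutation of $m$ positions, let $w^*$ be a list with $\pi w^*=w^*$, and let $s^*$ be any state.
For all $(s,w)$ in a neighborhood of $(s^*,w^*)$,
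\begin{equation}
\psi_T\big(\tilde G_k(s,w),\cdot\big)=\psi_T\big(\tilde G_k(s,\pi w),\cdot\big). \label{claim}
\end{equation}

\medskip\noindent
\emph{Step 1: an identity for all histories that lead to $s$.}
Start the block from $S_k=s$, and generate outcomes from $\tilde g$ with the residuals $w$.
Let $z(s,w)$ be the list of true shocks that produces the same outcomes.
Let $J(s,w)>0$ be the product of the determinants in (\ref{change}) over the block.
Both are continuous functions of $(s,w)$ alone.
Put
$$
z\equiv z(s,w),\qquad z'\equiv z(s,\pi w),\qquad\kappa\equiv J(s,w)/J(s,\pi w).
$$
Let $H$ lead to $s$.
The paths $(H,z)$ and $(H,z')$ have the same residuals and the same determinants up to period $k$.
In the block, their residuals are $w$ and $\pi w$.
By (\ref{change}) and the symmetry of $\tilde f_{T-1}$,
\begin{equation}
f_{T-1}(H,z)=\kappa f_{T-1}(H,z')\quad\text{for every history $H$ that leads to $s$.} \label{ratio}
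\end{equation}

\medskip\noindent
\emph{Step 2: two special histories.}
We show that, for $(s,w)$ near $(s^*,w^*)$, there are a list $c$ and histories $H,H'$ leading to $s$ such that $H$ is a rearrangement of $(z,c)$ and $H'$ is a rearrangement of $(z',c)$.

Apply Lemma 4(ii) to $g$ with $t=m+p+1$, and let $O$ be the resulting open set of states.
Put $z^*\equiv z(s^*,w^*)$.
By Lemma 2, there is a list $c_{(1)}$ of length $p$ with $G_0(s_0,(z^*,c_{(1)}))\in O$.
Since $\pi w^*=w^*$, both $z$ and $z'$ tend to $z^*$ as $(s,w)\to(s^*,w^*)$.
Hence, on a neighborhood of $(s^*,w^*)$, the states
$$
\sigma\equiv G_0(s_0,(z,c_{(1)})),\qquad\sigma'\equiv G_0(s_0,(z',c_{(1)}))
$$
both lie in $O$.
Lemma 4(ii) gives a list $c_{(2)}$ of length $p+1$ with
$$
G_{m+p}(\sigma,c_{(2)})=G_{m+p}(\sigma',\varrho c_{(2)}),
$$
where $\varrho$ is the cyclic shift.
The two paths are now in the same state in period $m+2p+1=4p+2$.
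At least $p$ periods remain up to period $k$.
By Lemma 2, a list $c_{(3)}$ of length $k-4p-2$ takes this state to $s$.
We set $c\equiv(c_{(1)},c_{(2)},c_{(3)})$ and
$$
H\equiv(z,c_{(1)},c_{(2)},c_{(3)}),\qquad H'\equiv(z',c_{(1)},\varrho c_{(2)},c_{(3)}).
$$

\medskip\noindent
\emph{Step 3: proof of the claim.}
For $u\in\R^d$, define
$$
\Gamma(u)\equiv\begin{pmatrix}f_T(z,z,c,u)&f_T(z,z',c,u)\\ f_T(z',z,c,u)&f_T(z',z',c,u)\end{pmatrix},\qquad
\zeta\equiv\begin{pmatrix}1\\-\kappa\end{pmatrix}.
$$
By the symmetry of $f_{T-1}$, equation (\ref{ratio}) for $H$ and for $H'$ gives the two rows of
$$
\int\Gamma(u)\zeta\,du=0.
$$
By Lemma 3, each $\Gamma(u)$ is positive semidefinite.
The function $\zeta^\top\Gamma(u)\zeta$ is therefore nonnegative and continuous, and its integral is zero.
It vanishes everywhere, and positive semidefiniteness gives $\Gamma(u)\zeta=0$.
The first row says that $f_T(H,z,u)=\kappa f_T(H,z',u)$.
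Dividing by (\ref{ratio}), we obtain
$$
\frac{f_T(H,z,u)}{f_{T-1}(H,z)}=\frac{f_T(H,z',u)}{f_{T-1}(H,z')}\quad\text{for all $u$.}
$$
Thus $U_T$ has the same conditional law $\nu$ after the paths $(H,z)$ and $(H,z')$.

The residuals on these two paths are rearrangements of each other.
By the symmetry of $\tilde f_T$ and $\tilde f_{T-1}$, the residual $\tilde U_T$ also has the same conditional law $\tilde\nu$ after both.
The paths end in the states $\tilde G_k(s,w)$ and $\tilde G_k(s,\pi w)$.
By (\ref{change}), both maps in (\ref{claim}) therefore carry $\nu$ to $\tilde\nu$.
Lemma 1 shows that they are equal.

\medskip\noindent
\emph{Step 4: $\psi_T$ does not depend on the state.}
Fix $u$, and let $\varphi$ be one coordinate of $\psi_T(\cdot,u)$.
Split the block as $w=(v,r)$, where $v$ has $p+1$ entries and $r$ has $p$ entries.
Define
$$
\chi(\sigma,r)\equiv\varphi\big(\tilde G_{k+p+1}(\sigma,r)\big),\qquad
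\Lambda(s,v,r)\equiv\varphi\big(\tilde G_k(s,(v,r))\big)=\chi\big(\tilde G_k(s,v),r\big).
$$
Let $(s^\circ,a)$ be the point given by Assumption I4 or I4' for $\tilde g$ in period $k+1$, and put $s^\dagger\equiv\tilde G_k(s^\circ,\mathbf a)$.
Fix any $r=(r_1,\dots,r_p)$.

First apply the claim at $(s^\circ,(\mathbf a,r))$, with the permutation that shifts the first $p+1$ positions cyclically.
It shows that $\chi(\cdot,r)$ satisfies the hypothesis of Lemma 4(iii) for $\tilde g$.
Hence
\begin{equation}
D_\sigma\chi(s^\dagger,r)=0. \label{flat}
\end{equation}

Next fix $j\leq p$.
By Lemma 2, there is a list $v$ of length $p+1$ whose first entry is $r_j$ and which satisfies $\tilde G_k(s^\circ,v)=s^\dagger$.
Interchanging the first entry of $v$ with the $j$th entry of $r$ leaves $(v,r)$ unchanged.
By the claim, $\Lambda$ is invariant under this interchange near $(s^\circ,v,r)$.
Its derivatives with respect to the two entries are therefore equal at that point.
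The derivative with respect to the first entry of $v$ is zero, by (\ref{flat}) and the chain rule.
The derivative with respect to $r_j$ is $D_{r_j}\chi(s^\dagger,r)$.

We conclude that $D_r\chi(s^\dagger,r)=0$ for every $r$, so $\chi(s^\dagger,\cdot)$ is constant.
By Lemma 2, $\tilde G_{k+p+1}(s^\dagger,r)$ ranges over all states as $r$ varies.
Hence $\varphi$ is constant.
Thus $\psi_T(s,\cdot)=\psi$ for all $s$, where $\psi\equiv\psi_T(0,\cdot)\in\M$.
This map does not involve $s_0$.

\medskip\noindent
\emph{Step 5: the earlier periods.}
Fix $t<T$.
The $\sigma$-field $\mathcal F$ generated by $(S_0,Y_1,\dots,Y_{t-1})$ is also generated by $S_0$ and the first $t-1$ shocks, and by $S_0$ and the first $t-1$ residuals.
By exchangeability, $U_t$ and $U_T$ have the same law given $\mathcal F$, and so do $\tilde U_t$ and $\tilde U_T$.
Hence, given $\mathcal F$,
$$
\psi_t(S_{t-1},U_t)=\tilde U_t\overset{d}{=}\tilde U_T=\psi(U_T)\overset{d}{=}\psi(U_t).
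$$
The conditional law of $U_t$ has a positive density.
By Lemma 1, $\psi_t(S_{t-1},\cdot)=\psi$ almost surely.
Continuity extends this equality to the support of $S_{t-1}$, which proves (\ref{equiv}).
\end{proof}

\begin{proof}[Proof of Theorem 2]
By Lemma 5, every member of $\mathcal G$ satisfies Assumption I4'.
Part (i) follows from Theorem 1.

For part (ii), we may replace $Y_t$ by $\phi(Y_t)$ and $U_t$ by $\lambda(U_t)$, since these changes preserve the assumptions and the class $\mathcal G$.
Then $g(y,u)=y+u$.
Let $\alpha\in\{-1,1\}$ with $P(\alpha=1|Y_0)=\omega(Y_0)$, where $\omega(y)\equiv1/(1+e^{-2y})$.
Given $(\alpha,Y_0)$, let the shocks be i.i.d.\ $N(\alpha,1)$.
By Bayes' rule, the odds of $\alpha=1$ given $(Y_0,\dots,Y_t)$ are
$$
e^{2Y_0}e^{2U_1}\cdots e^{2U_t}=e^{2Y_t}.
$$
Hence the outcomes form a Markov chain with transition distribution function
$$
F(y'|y)=\omega(y)\Phi(y'-y-1)+(1-\omega(y))\Phi(y'-y+1),
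$$
where $\Phi$ is the standard normal distribution function.
Assumptions I2 and I3 hold.

Put $\tilde h(y,y')\equiv\Phi^{-1}(F(y'|y))$.
Its inverse $\tilde g$ is smooth and time-invariant, and it satisfies Assumption I1.
Its residuals are i.i.d.\ standard normal and independent of $Y_0$.
Because $\tilde h(0,0)=0$, zero residuals keep the state at zero.
Therefore
$$
\tilde\Pi_t(0,0)=\frac{d}{dy}\tilde h(y,y)\Big|_{y=0}=\frac{\omega'(0)\{\Phi(-1)-\Phi(1)\}}{\Phi'(0)}\neq0.
$$
By Lemma 4(i), $\tilde K_t$ is not identically zero.
It would be identically zero if $\tilde g$ were a transformed random walk or were equivalent to one.
Hence $\tilde g\in\mathcal G$, and $\tilde g$ is not equivalent to $g$.
\end{proof}

\begin{proof}[Proof of Corollary 1]
Theorem 1 gives $\tilde U_t=\psi(U_t)$.
The remaining step is the static argument of Ishihara (2017).
Fix $j\geq2$, and put $V_t\equiv(U_t^1,\dots,U_t^{j-1})$.
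By conditional independence, $U_1^j$ and $U_2^j$ have the same law given $(S_0,V_1,V_2)$, and this law has a positive density.
The corresponding statement holds for the residuals, whose first $j-1$ coordinates are a bijective function of $V_t$.
Hence $\psi^j(V_1,U_1^j)$ and $\psi^j(V_2,U_2^j)$ also have the same law given $(S_0,V_1,V_2)$.
Lemma 1 in dimension one gives $\psi^j(V_1,\cdot)=\psi^j(V_2,\cdot)$ almost surely.
Since $(V_1,V_2)$ has full support and $\psi$ is continuous, $\psi^j$ depends only on $u^j$.
Thus $\tilde h_t^j=\psi^j\circ h_t^j$ at all states in the support of $S_{t-1}$, and inversion gives the statement about $b_t^j$.
\end{proof}

\begin{proof}[Proof of Corollary 2]
Define $\psi_t(s,x,u)\equiv\tilde h_t(s,x,g_t(s,x,u))$.
This function is jointly continuous, because $\tilde h_t$ is obtained by successively inverting jointly continuous, strictly increasing functions.
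Applying Theorem 1 conditional on $\mathbf X$ gives
\begin{equation}
\psi_t(S_{t-1},X_t,\cdot)=\psi_T(0,X_T,\cdot)\quad\text{almost surely, for all $t$.} \label{withX}
\end{equation}
For $t>p$, the state $S_{t-1}$ has full support given $\mathbf X$, so it can be replaced by $0$ in (\ref{withX}).
By continuity, $\psi_t(0,x,\cdot)=\psi_{t'}(0,x',\cdot)$ whenever $(t,x)$ and $(t',x')$ are linked.
By Assumption X(iii) and continuity, $\psi_T(0,x,\cdot)$ is the same map $\psi$ for all $x\in\mathcal X_T$.
The result follows from (\ref{withX}) and continuity.
\end{proof}

\begin{proof}[Proof of Theorem 3]
The function $\Delta_{t,\theta}$ is the difference of two characteristic functions.
Hence $Q(\theta)=0$ if and only if $(S_0,\mathbf U_\theta)$ and $(S_0,\tau_t\mathbf U_\theta)$ have the same law for all $t$.
Adjacent interchanges generate all permutations.
By Theorem 1 and Assumption C(iii), $\theta_0$ is the only zero of $Q$.
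The function $Q$ is continuous by dominated convergence.

For fixed $t$ and $v$, the random variable inside $\Delta_{t,\theta}(v)$ is bounded by $2$ and continuous in $\theta$.
The strong law of large numbers in the separable Banach space $C(\Theta)$ gives $\sup_\theta|\hat\Delta_{t,\theta}(v)-\Delta_{t,\theta}(v)|\to0$ almost surely.
By Fubini's theorem and dominated convergence,
$$
\sup_\theta|\hat Q_n(\theta)-Q(\theta)|\leq4\sum_{t=1}^{T-1}\int\sup_\theta|\hat\Delta_{t,\theta}(v)-\Delta_{t,\theta}(v)|\,d\mu(v)\to0
$$
almost surely.
Thus $Q(\hat\theta_n)\to0$, and compactness gives $\hat\theta_n\to\theta_0$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
We follow the proof of Theorem 1 with $m=p+1$ and $k=T-p-2\geq3p+1$.
Steps 1, 3, and 5 are unchanged.

For Step 2, let $\sigma$, $\sigma'$, and $\sigma^*$ be the states reached from $s_0$ after the first $p$ entries of $z$, $z'$, and $z^*$.
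Let $a$ be the last entry of $z^*$.
Consider the equation
\begin{equation}
G_p(\sigma,(z_{p+1},e))=G_p(\sigma',(e,z_{p+1}')) \label{short}
\end{equation}
in a list $e$ of length $p$.
At $z=z'=z^*$, it is solved by $e=(a,\dots,a)$.
There, the derivative in $e$ of the difference between the two sides is the restriction of $D_cG_p(\sigma^*,\mathbf a)(I-\varrho)$ to lists whose first entry is zero.
Because $I-\varrho$ vanishes on constant lists, this restriction does not reduce the range.
It has rank $dp$ by Lemma 4(i).
The implicit function theorem therefore solves (\ref{short}) for all $z,z'$ near $z^*$.
The two paths meet in period $2p+1$, and Lemma 2 takes them to $s$ in period $k$ with a common list.
This gives $H$ and $H'$.

For Step 4, apply the claim with $\pi=\varrho$ at an arbitrary point $(s,\mathbf a)$.
Lemma 4(iii) gives $D\varphi(\tilde G_k(s,\mathbf a))=0$.
These states are dense and $D\varphi$ is continuous, so $\varphi$ is constant.
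\end{proof}

\begin{proof}[Proof of Theorem 5]
Choose regular $y_0,y_0'$ and a value $y_1$ for which $L$ is strictly increasing in $y_3$.
Let $P$ be the law with density $q(\cdot,\cdot|y_0,y_1)$.
Let $\iota$ be the homeomorphism of the $(y_2,y_3)$ plane that interchanges $u_2=h_2(y_1,y_2)$ and $u_3=h_3(y_2,y_3)$.
It does not depend on the initial condition.
By the symmetry of $f_3$ at $y_0$ and at $y_0'$, it preserves both $P$ and $L$.

As a function of $(u_2,u_3)$, $L$ is symmetric and strictly increasing in $u_3$.
It is therefore strictly increasing in both arguments.
Two distinct points on a level set of $L$ thus have different values of $u_2$, and the point with the larger $u_2$ has the smaller $u_3$.
Hence $\iota$ reverses the order of $y_2$ on each level set.
The map $\tilde\iota$ defined from $\tilde g$ has the same properties.
So $R\equiv\tilde\iota\circ\iota$ preserves $P$, $L$, and the order of $y_2$ on each level set.

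Let $\xi(y_2,y_3)\equiv\arctan y_2$ and $B\equiv\{\xi\circ R>\xi\}$.
Since $R$ preserves the order, a point lies in $B$ if and only if its image does.
Therefore
$$
\int_B(\xi\circ R-\xi)\,dP=\int(\xi\mathbf 1_B)\circ R\,dP-\int\xi\mathbf 1_B\,dP=0.
$$
The open set $B$ is thus null, and hence empty.
The same argument applies to $\{\xi\circ R<\xi\}$.
So $R$ leaves $y_2$ and $L$ unchanged, and it is the identity.

It follows that $\iota=\tilde\iota$.
Comparing first coordinates gives
$$
g_2(y_1,h_3(y_2,y_3))=\tilde g_2(y_1,\tilde h_3(y_2,y_3)).
$$
That is, $\psi_3(y_2,\cdot)=\psi_2(y_1,\cdot)$ for all $y_2$.
Step 5 in the proof of Theorem 1 completes the argument.
\end{proof}

\section*{Appendix 2: Auxiliary Lemmas}

The first lemma is the standard uniqueness property of triangular transformations such as that of Rosenblatt (1952).

\begin{Lemma}
If two maps in $\M$ carry a law with a positive density to the same law, then they are equal.
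\end{Lemma}

\begin{proof}
Since $\M$ is a group, it suffices to show that a map $\psi\in\M$ that preserves such a law is the identity.
Suppose that $\psi$ leaves the first $j-1$ coordinates unchanged.
For almost every $(u^1,\dots,u^{j-1})$, the increasing map $\psi^j(u^1,\dots,u^{j-1},\cdot)$ then preserves the conditional distribution function of the $j$th coordinate.
This function is strictly increasing, so the map is the identity.
Continuity and induction on $j$ finish the proof.
\end{proof}

\begin{Lemma}
Suppose that Assumption I1 holds and $p\leq l\leq T-t$.
For any states $s$ and $s'$, there is a list $c$ of length $l$ with $G_t(s,c)=s'$.
\end{Lemma}

\begin{proof}
Choose outcomes $y_{t+1},\dots,y_{t+l}$ whose last $p$ terms form $s'$.
Compute the shocks from $h_{t+1},\dots,h_{t+l}$.
\end{proof}

\begin{Lemma}
Let $f$ be a continuous density of a mixture of i.i.d.\ laws on $(\R^d)^T$.
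Let $z_{(1)},z_{(2)}$ be lists of length $m$, and let $e$ be a list of length $T-2m\geq0$.
Then the $2\times2$ matrix with entries $f(z_{(j)},z_{(l)},e)$ is positive semidefinite.
\end{Lemma}

\begin{proof}
Write the law as $E[F^{\otimes T}]$ for a random probability measure $F$.
For a list $x$, let $N_\varepsilon(x)$ be the product of the $F$-probabilities of the cubes of side $\varepsilon$ centered at its entries.
By the continuity of $f$,
$$
f(z_{(j)},z_{(l)},e)=\lim_{\varepsilon\downarrow0}\varepsilon^{-dT}E\big[N_\varepsilon(z_{(j)})N_\varepsilon(z_{(l)})N_\varepsilon(e)\big].
$$
Since $N_\varepsilon(e)\geq0$, the expectations form a positive semidefinite matrix for each $\varepsilon$.
So does the limit.
\end{proof}

\begin{Lemma}
Suppose that Assumption I1 holds.
Fix $t\leq T-p$, and write $G$ for $G_{t-1}$ on lists of length $p+1$.
Let $\varrho(c_0,\dots,c_p)\equiv(c_1,\dots,c_p,c_0)$.
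\begin{enumerate}
\item[(i)] If $\Pi_t(s,a)$ is nonsingular, then $D_cG(s,\mathbf a)(I-\varrho)$ has rank $dp$.
\end{enumerate}
If $(s,a)$ has the property in Assumption I4 or I4' for period $t$, then:
\begin{enumerate}
\item[(ii)] There is a nonempty open set $O\subset\R^{dp}$ such that, for any $\sigma,\sigma'\in O$, some list $c$ satisfies $G(\sigma,c)=G(\sigma',\varrho c)$.
\item[(iii)] If $\chi:\R^{dp}\to\R$ is $C^1$ and $\chi(G(\sigma,c))=\chi(G(\sigma,\varrho c))$ for all $(\sigma,c)$ near $(s,\mathbf a)$, then $D\chi(G(s,\mathbf a))=0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The range of $I-\varrho$ is the space $Z$ of lists $(\delta_0,\dots,\delta_p)$ with $\sum_j\delta_j=0$.
Its dimension is $dp$.
Suppose that $\delta\in Z$ and $D_cG(s,\mathbf a)\delta=0$.
Then perturbing the shocks in the direction $\delta$ has no first-order effect on $y_{t+1},\dots,y_{t+p}$.
Let $\eta$ be its first-order effect on $y_t$.
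Differentiating $u_{t+j}=h_{t+j}(s_{t+j-1},y_{t+j})$ gives $\delta_j=(D_{y_t}h_{t+j})\eta$.
Summing over $j$ gives $\Pi_t(s,a)\eta=0$.
Hence $\eta=0$ and $\delta=0$.
So $D_cG(s,\mathbf a)$ is injective on $Z$, which proves (i).

Put $W(\sigma,\sigma',c)\equiv G(\sigma,c)-G(\sigma',\varrho c)$.
Under Assumption I4, $W(s,s,\mathbf a)=0$, and $D_cW(s,s,\mathbf a)$ is onto by (i).
The implicit function theorem gives (ii), with $O$ a neighborhood of $s$.
Differentiating the identity in (iii) with respect to $c$ gives
$$
D\chi(G(s,\mathbf a))\,D_cG(s,\mathbf a)(I-\varrho)=0,
$$
and (iii) follows from (i).

Under Assumption I4', choose $(y,u,v)$ with $K_t(y,u,v)\neq0$.
We have $W(y,y,(u,v))=K_t(y,u,v)=-W(y,y,(v,u))$.
For $\sigma,\sigma'$ near $y$, the continuous function $W(\sigma,\sigma',\cdot)$ therefore takes both signs on $\R^2$, so it has a zero.
This proves (ii).
If the conclusion of (iii) failed, $\chi$ would be injective near $G(s,\mathbf a)$.
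Then $K_t$ would vanish near $(s,a,a)$, contrary to Assumption I4'.
\end{proof}

\begin{Lemma}
Let $d=p=1$, and let $g$ be a time-invariant $C^2$ function that satisfies Assumption I1.
If Assumption I4' fails, then $g$ is a transformed random walk.
\end{Lemma}

\begin{proof}
By hypothesis, $g(g(y,u),v)=g(g(y,v),u)$ on an open set $N$ that contains every point $(y,u,u)$.
Write $A\equiv\partial_yg$ and $B\equiv\partial_ug>0$.
Differentiating with respect to $v$ and $y$ gives, on $N$,
\begin{eqnarray}
B(g(y,u),v)&=&A(g(y,v),u)B(y,v), \label{dv}\\
A(g(y,u),v)A(y,u)&=&A(g(y,v),u)A(y,v). \label{dy}
\end{eqnarray}

We first show that $A>0$ everywhere.
Define $\xi\equiv B/A$, which is $C^1$ on the open set $\{A>0\}$.
Setting $v=u$ in (\ref{dv}) shows that, for all $(y,u)$,
\begin{equation}
A(g(y,u),u)>0,\qquad B(y,u)=\xi(g(y,u),u). \label{ode}
\end{equation}
Differentiating the second relation in $y$ gives
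$$
\partial_uA(y,u)=\partial_1\xi(g(y,u),u)A(y,u),
$$
where $\partial_1$ acts on the first argument.
This is a linear differential equation in $u$, so the sign of $A(y,\cdot)$ is constant.
Each $y$ equals $g(0,u)$ for some $u$, and $A(y,u)>0$ for this $u$ by (\ref{ode}).
Hence $A>0$ on $\R^2$.

Dividing (\ref{dv}) by (\ref{dy}) now gives $\xi(g(y,u),v)=A(y,u)\xi(y,v)$ on $N$.
Taking logarithms and differentiating in $u$, we obtain
\begin{equation}
(\partial_1\log\xi)(g(y,u),v)=\frac{\partial_u\log A(y,u)}{B(y,u)}\quad\text{on $N$.} \label{sep}
\end{equation}
Let $\Omega\equiv\{(g(y,u),u):(y,u)\in\R^2\}$.
Its section at a given second coordinate $u$ is the interval $g(\R,u)$.
Its section at a given first coordinate $x$ is the interval $h(\R,x)$.
All these sections are nonempty.

The right side of (\ref{sep}) does not involve $v$.
So $(\partial_1\log\xi)(x,\cdot)$ is locally constant, and hence constant, on $h(\R,x)$.
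Its value $\beta(x)\equiv(\partial_1\log\xi)(x,h(0,x))$ is continuous in $x$.
Choose a $C^2$ function $\phi$ with $\phi'>0$ and $\phi''=-\beta\phi'$.
On $\Omega$, the product $\phi'(x)\xi(x,u)$ has derivative zero in $x$, so it depends only on $u$.
By (\ref{ode}), $\partial_u\phi(g(y,u))$ then depends only on $u$.
Therefore
$$
\phi(g(y,u))=\phi_0(y)+\lambda(u)
$$
for $C^2$ functions $\phi_0$ and $\lambda$ with positive derivatives, and $\phi'(x)\xi(x,u)=\lambda'(u)$ on $\Omega$.

The last display also gives $\xi(x,u)=\lambda'(u)/\phi_0'(x)$ on $\R^2$.
Every $x$ is the first coordinate of a point of $\Omega$, so $\phi_0'=\phi'$.
Absorbing a constant into $\lambda$ gives $\phi(g(y,u))=\phi(y)+\lambda(u)$.
Finally, $g(y,\cdot)$ is onto, so $\phi(\R)=\phi(y)+\lambda(\R)$ for every $y$.
The interval $\lambda(\R)$ is thus invariant under a nonzero translation.
Hence $\lambda(\R)=\phi(\R)=\R$, and $\phi,\lambda\in\M$.
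\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anderson, T. W., and C. Hsiao (1981): ``Estimation of Dynamic Models with Error Components,'' \emph{Journal of the American Statistical Association}, 76, 598--606.
\item Arellano, M., R. Blundell, and S. Bonhomme (2017): ``Earnings and Consumption Dynamics: A Nonlinear Panel Data Framework,'' \emph{Econometrica}, 85, 693--734.
\item Arellano, M., and S. Bond (1991): ``Some Tests of Specification for Panel Data: Monte Carlo Evidence and an Application to Employment Equations,'' \emph{Review of Economic Studies}, 58, 277--297.
\item Arellano, M., and S. Bonhomme (2016): ``Nonlinear Panel Data Estimation via Quantile Regressions,'' \emph{Econometrics Journal}, 19, C61--C94.
\item Benjamini, I., and S. Lee (1997): ``Conditioned Diffusions Which Are Brownian Bridges,'' \emph{Journal of Theoretical Probability}, 10, 733--736.
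\item Blundell, R., and S. Bond (1998): ``Initial Conditions and Moment Restrictions in Dynamic Panel Data Models,'' \emph{Journal of Econometrics}, 87, 115--143.
\item Bonhomme, S. (2025): ``Back to Feedback: Dynamics and Heterogeneity in Panel Data,'' arXiv:2512.17576.
\item Bonhomme, S., K. Dano, and B. S. Graham (2025): ``Moment Restrictions for Nonlinear Panel Data Models with Feedback,'' arXiv:2506.12569.
\item Botosaru, I., C. Muris, and S. Sokullu (2021): ``Time-Varying Linear Transformation Models with Fixed Effects and Endogeneity for Short Panels,'' working paper.
\item Brown, D. J., and M. H. Wegkamp (2002): ``Weighted Minimum Mean-Square Distance from Independence Estimation,'' \emph{Econometrica}, 70, 2035--2051.
\item Chamberlain, G. (1985): ``Heterogeneity, Omitted Variable Bias, and Duration Dependence,'' in \emph{Longitudinal Analysis of Labor Market Data}, Cambridge University Press.
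\item Chernozhukov, V., I. Fern\'andez-Val, J. Hahn, and W. Newey (2013): ``Average and Quantile Effects in Nonseparable Panel Models,'' \emph{Econometrica}, 81, 535--580.
\item Gao, W. Y., and R. Wang (2024): ``Identification in Nonlinear Dynamic Panel Models under Partial Stationarity,'' arXiv:2401.00264.
\item Heckman, J. J. (1981): ``Heterogeneity and State Dependence,'' in \emph{Studies in Labor Markets}, University of Chicago Press.
\item Holtz-Eakin, D., W. Newey, and H. S. Rosen (1988): ``Estimating Vector Autoregressions with Panel Data,'' \emph{Econometrica}, 56, 1371--1395.
\item Honor\'e, B. E. (1993): ``Orthogonality Conditions for Tobit Models with Fixed Effects and Lagged Dependent Variables,'' \emph{Journal of Econometrics}, 59, 35--61.
\item Hu, Y., and M. Shum (2012): ``Nonparametric Identification of Dynamic Models with Unobserved State Variables,'' \emph{Journal of Econometrics}, 171, 32--44.
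\item Ishihara, T. (2017): ``Identification and Estimation of Time-Varying Nonseparable Panel Data Models without Stayers,'' arXiv:1712.09222.
\item Kasahara, H., and K. Shimotsu (2009): ``Nonparametric Identification of Finite Mixture Models of Dynamic Discrete Choices,'' \emph{Econometrica}, 77, 135--175.
\item Khan, S., M. Ponomareva, and E. Tamer (2019): ``Identification of Dynamic Panel Binary Response Models,'' Boston College Working Paper 979.
\item Rosenblatt, M. (1952): ``Remarks on a Multivariate Transformation,'' \emph{Annals of Mathematical Statistics}, 23, 470--472.
\item Sasaki, Y. (2015): ``Heterogeneity and Selection in Dynamic Panel Data,'' \emph{Journal of Econometrics}, 188, 236--249.
\item Su, L., and X. Lu (2013): ``Nonparametric Dynamic Panel Data Models: Kernel Estimation and Specification Testing,'' \emph{Journal of Econometrics}, 176, 112--133.
\item Vandermeulen, R. A., and C. D. Scott (2019): ``An Operator Theoretic Approach to Nonparametric Mixture Models,'' \emph{Annals of Statistics}, 47, 2704--2733.
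\end{list}

\end{document}
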